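# The Subgradient Complexity of Convex Feasibility on Complete Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of convex inequalities on an arbitrary complete Riemannian manifold of dimension $n$, accessed through values and subgradients. We give a deterministic method that needs no hypothesis on curvature or topology. For every consistent system the constraint violation tends to zero linearly, with a ratio depending only on $n$. Under Slater's condition the method stops at a feasible point. If the Ricci curvature is non negative and a bound on the distance to the feasible set is known, $O(n^2\log(1/\varepsilon))$ queries give relative accuracy $\varepsilon$. On any complete manifold, $O(n\log V)$ queries suffice when the points that are feasible with a fixed relative margin fill a fraction $1/V$ of a given ball. For $V$ large in terms of $n$, and in the worst case over manifolds, this is optimal up to an absolute constant for deterministic methods. For randomized methods and $n\ge12$ it is optimal up to a factor $O(\log n)$. In Euclidean space $O(\log V)$ queries are enough. All bounds count queries, not arithmetic operations.

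**Key words:** Feasibility problem, Oracle complexity, Centerpoint, Ricci curvature, Riemannian manifolds.

## 1 Introduction

Let $M$ be a connected complete Riemannian manifold of dimension $n$, let $f_1,\dots,f_m:M\to\mathbb R$ be convex, and put $f=\max_i f_i$. The convex feasibility problem asks for

$$\text{a point of } C=\{x\in M: f(x)\le 0\}.$$

A *query* at $z\in M$ returns $f(z)$ and a subgradient of $f$ at $z$, for instance one of a most violated constraint. We ask what geometry is needed to solve this problem, and how many queries it takes.

Bento and Melo [1], following Ferreira and Oliveira [2], proved that cyclic subgradient projections converge when the sectional curvature is non negative. They obtained finite termination under Slater's condition, given estimates of the constraints at a Slater point. Later work allows any lower bound on the sectional curvature, with linear or finite convergence under Slater's condition [3, 4]. For minimization under such a bound see [5, 6, 7]; the complexity estimates in [5, 6] are of order $\varepsilon^{-2}$ for general Lipschitz functions. A sampling approach in non negative curvature is given in [8].

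Bounds logarithmic in $1/\varepsilon$ are known in special geometries. The closest work to ours is that of Rusciano [9]. He proved that an absolutely continuous measure on a Hadamard manifold has a point at which every cut removes a fraction $1/(n+1)$ of the mass, and he deduced a query bound in terms of volume. His proof uses the convexity of balls and Brouwer's theorem. Methods that are also efficient in arithmetic exist on convex balls in constant curvature [10] and in locally symmetric spaces [11]. These results do not cover general complete manifolds, or even all those considered in [1].

Here we remove all assumptions on curvature and topology. Given any Borel probability measure $\mu$ on $M$, our method makes one query per iteration and its iterates satisfy

$$\mu\{f\le t\}\,\big(f(x^k)-t\big)\le e^{-k/(3(n+1))}\big(f(x^0)-t\big)\qquad\text{for all } t\le f(x^0). \tag{1}$$

For suitable $\mu$, this gives linear convergence of the violation for consistent systems, and finite termination under Slater's condition without any estimates. Geometry enters (1) only through the measure of a sublevel set. For this reason a lower bound on the Ricci curvature is enough to make the estimate explicit.

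The main idea is to avoid looking for a centerpoint in $M$. We shoot a geodesic from the current iterate and require its final velocity to be half of a Euclidean centerpoint in the final tangent space. This is a fixed point problem in a single tangent space, and it is solvable on every complete manifold. The reweighting in the method is that of the weighted majority algorithm [12]. Querying at an average of the current point and a forecast is familiar in Euclidean space, see [13].

We then show that the resulting bound is sharp. Suppose that the points which are feasible with a fixed relative margin fill a fraction $1/V$ of a given ball. Then (1) gives $O(n\log V)$ queries, whereas the center of gravity method needs $O(\log V)$ in $\mathbb R^n$, by Grünbaum's inequality [14]. For $n\ge2$ and $V\ge e^{c_0n}$ we construct a complete manifold on which every deterministic method needs $\Omega(n\log V)$ queries. A second construction, for $n\ge12$, loses a factor $\log n$, but it applies to randomized methods and has radius and Lipschitz constant polynomial in $\log V$.

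Rusciano observed that the fraction $1/(n+1)$ cannot be improved for one cut, because the volume of a hyperbolic polytope can concentrate near its vertices. Our constructions exploit the same effect, for arbitrary methods that also see function values. Other lower bounds in hyperbolic space appear in [15, 16, 17]. To our knowledge, none of them exhibits the factor $n$ in front of $\log V$.

Sections 2 and 3 collect the facts we need on geometry and convexity. Section 4 contains the method and its analysis. The deterministic and randomized lower bounds are proved in Sections 5 and 6.

## 2 Preliminaries on Riemannian geometry

We refer to [18] for the standard notions. We write $d$ for the distance, $B(x,r)$ for the closed ball and $\log$ for the natural logarithm. For $u\in T_xM$, $P_u$ is the parallel transport along $t\mapsto\exp_x(tu)$ from $t=0$ to $t=1$. It is an isometry depending continuously on $u$, and $P_uu$ is the final velocity of that geodesic.

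For $z,y\in M$ the set

$$\operatorname{Log}_zy=\{v\in T_zM:\ \exp_zv=y,\ \|v\|=d(z,y)\}$$

is non empty and compact, by the Hopf–Rinow theorem. For $s\in T_zM$ put

$$\sigma(s,y)=\max\{\langle s,v\rangle: v\in \operatorname{Log}_zy\}.$$

The map $(z,y)\mapsto\operatorname{Log}_zy$ is locally bounded and has closed graph. Hence $\sigma$ is upper semicontinuous on $TM\times M$. By the Kuratowski–Ryll-Nardzewski theorem, $y\mapsto \operatorname{Log}_zy$ has a Borel selection for each $z$.

The next statement follows from the Bishop–Gromov theorem [18] and the inequalities $a\le\sinh a\le ae^a$.

**Proposition 2.1.** *If $\operatorname{Ric}\ge-(n-1)\kappa^2$ with $\kappa\ge0$, then for $y\in M$ and $0<r\le r'$,*

$$\operatorname{vol}B(y,r)\ge (r/r')^n e^{-(n-1)\kappa r'}\operatorname{vol}B(y,r').$$

We also use two classical Euclidean theorems.

**Proposition 2.2** (Rado [19]; see also [14]). *For every Borel probability measure on $\mathbb R^n$ there is a point such that each closed half-space containing it has measure at least $1/(n+1)$.*

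**Proposition 2.3** (Kakutani [20]). *A set-valued map from a closed Euclidean ball to itself, with closed graph and non empty convex values, has a fixed point.*

## 3 Convexity on Riemannian manifolds

A function $f:M\to\mathbb R$ is convex when its restriction to each geodesic is convex. A vector $s\in T_zM$ belongs to the subdifferential $\partial f(z)$ when

$$f(\exp_zv)\ge f(z)+\langle s,v\rangle\qquad\text{for all } v\in T_zM. \tag{2}$$

The geodesic in (2) need not be minimal. Convex functions are locally Lipschitz, and their subdifferentials are non empty and locally bounded. Condition (2) is equivalent to $\langle s,\cdot\rangle\le f'(z,\cdot)$, see [21, 1]. Thus, if a function is convex for two metrics, its subgradients are the same for both when regarded as covectors.

An *instance* is a convex function together with a choice of one subgradient at each point. A *method* knows $M$, may query any point, and chooses each query from the previous answers. It *succeeds* when it queries a point of $C$.

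Sections 5 and 6 use the following standard facts about the hyperbolic space $(\mathbb H^n,g)$ of curvature $-1$.

**(F1)** The distance to a non empty closed convex set is convex and $1$-Lipschitz.

**(F2)** In the hyperboloid model, the restriction $\varphi$ of a linear form satisfies $\varphi''=\varphi$ along unit speed geodesics. Hence $\max\{\varphi,0\}$ is convex.

**(F3)** In the upper half-space model write $z=(\xi,t)$, and let $|\cdot|$ be the Euclidean norm. For a boundary point $c$, the Busemann function $b(z)=\log(|z-c|^2/t)$ satisfies

$$\|\operatorname{grad}b\|=1,\qquad \operatorname{Hess}b=g-db\otimes db,\qquad b(z)\ge\log|z-c|.$$

If $|z-c|<r$, the distance $a$ from $z$ to the convex set $\{|\cdot-c|\ge r\}$ is given by $\sinh a=(r^2-|z-c|^2)/(2rt)$.

## 4 Algorithm 1: basic properties and convergence result

For $s,w\in T_zM$ define the closed set

$$H(s,w)=\{y\in M:\ \sigma(s,y)\ge\langle s,w\rangle\}.$$

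Let $\nu$ be a non zero finite Borel measure on $M$. We call $w\in T_zM$ *central for $\nu$* if

$$\nu(H(s,w))\ge\frac{\nu(M)}{n+1}\qquad\text{for every } s\in T_zM.$$

The set of central vectors at $z$ is denoted by $D(z)$.

**Lemma 4.1.** *The sets $D(z)$ are non empty and convex, and their union is closed in $TM$. For each $x\in M$ there is $r>0$ such that $\|w\|\le d(x,z)+r$ for all $z\in M$ and $w\in D(z)$.*

*Proof.* Let $v(y)\in\operatorname{Log}_zy$ be a Borel selection. Apply Proposition 2.2 to the image of $\nu/\nu(M)$ under $v$, and let $w$ be the point obtained. Since $H(s,w)$ contains $\{y:\langle s,v(y)\rangle\ge\langle s,w\rangle\}$, we have $w\in D(z)$.

Let $w$ lie on the segment between $w_0,w_1\in D(z)$. For each $s$ there is $i\in\{0,1\}$ with $\langle s,w\rangle\le\langle s,w_i\rangle$, and then $H(s,w)\supset H(s,w_i)$. So $D(z)$ is convex.

Suppose that $w_j\in D(z_j)$ converges to $w\in T_zM$. Given $s\in T_zM$, choose $s_j\in T_{z_j}M$ converging to $s$. By upper semicontinuity of $\sigma$, a point lying in infinitely many of the sets $H(s_j,w_j)$ lies in $H(s,w)$. As $\nu$ is finite,

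$$\nu(H(s,w))\ge\limsup_j\nu(H(s_j,w_j)),$$

and so $w\in D(z)$.

Finally, choose $r$ with $\nu(M\setminus B(x,r))<\nu(M)/(n+1)$. If $w\in D(z)$, then $H(w,w)$ contains a point $y\in B(x,r)$. Hence $\|w\|^2\le\sigma(w,y)\le\|w\|\,(d(x,z)+r)$. □

**Lemma 4.2.** *For every $x\in M$ there are $z\in M$ and $w\in D(z)$ with $\exp_z(-w/2)=x$.*

*Proof.* Take $r$ from Lemma 4.1. On the ball $\{u\in T_xM:\|u\|\le r\}$ define

$$\Phi(u)=\tfrac12P_u^{-1}D(\exp_xu).$$

This map has closed graph and non empty convex values. Every vector of $\Phi(u)$ has norm at most $(\|u\|+r)/2\le r$. By Proposition 2.3 there is $u\in\Phi(u)$. Put $z=\exp_xu$ and $w=2P_uu\in D(z)$. Running the geodesic backwards gives $\exp_z(-w/2)=x$. □

**Lemma 4.3.** *Suppose that $\exp_z(-w/2)=x$ and $s\in\partial f(z)$. Then*

$$f(z)\le\tfrac23f(x)+\tfrac13f(y)\qquad\text{for all } y\in H(s,w).$$

*Proof.* By (2), $f(x)\ge f(z)-\frac12\langle s,w\rangle$ and $f(y)\ge f(z)+\sigma(s,y)\ge f(z)+\langle s,w\rangle$. Add twice the first inequality to the second. □

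**Algorithm 1**

**Step 1:** Choose $x^0\in M$ and a Borel probability measure $\mu$ on $M$. Query $x^0$. Set $\mu_0=\mu$ and $k=0$.

**Step 2:** If $f(x^k)\le0$, stop. Otherwise choose $z^k\in M$ and $w^k\in T_{z^k}M$, central for $\mu_k$, with $\exp_{z^k}(-w^k/2)=x^k$. Query $z^k$ to obtain $f(z^k)$ and $s^k\in\partial f(z^k)$.

**Step 3:** Set $x^{k+1}=z^k$ if $f(z^k)<f(x^k)$, and $x^{k+1}=x^k$ otherwise. Let $\mu_{k+1}$ equal $\frac23\mu_k$ on $H(s^k,w^k)$ and $\mu_k$ elsewhere. Increase $k$ by one and return to Step 2.

The algorithm is well defined by Lemma 4.2.

**Example 4.1.** In $\mathbb R^n$ we have $z^k=(2x^k+c)/3$, where $c$ is a centerpoint of $\mu_k$. On the positive orthant with the affine-scaling metric of [1, Example 4.1], we have $z^k_i=(x_i^k)^{2/3}c_i^{1/3}$, where $c$ is a centerpoint of $\mu_k$ in logarithmic coordinates.

**Theorem 4.1.** *Let $M$ be any connected complete Riemannian manifold of dimension $n$, and let $f:M\to\mathbb R$ be convex. Every iterate of Algorithm 1 satisfies (1).*

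*Proof.* Let $\varrho_k(y)=(2/3)^{N_k(y)}$, where $N_k(y)$ counts the indices $j<k$ with $y\in H(s^j,w^j)$. Then $\mu_k=\varrho_k\mu$. Since $w^j$ is central for $\mu_j$,

$$\mu_{j+1}(M)=\mu_j(M)-\tfrac13\mu_j(H(s^j,w^j))\le\Big(1-\frac1{3(n+1)}\Big)\mu_j(M).$$

Therefore $\mu_k(M)\le e^{-k/(3(n+1))}$.

Fix $t\le f(x^0)$ and a point $y$ with $f(y)\le t$. We always have $f(x^{j+1})-t\le f(x^j)-t$. If $y\in H(s^j,w^j)$, Lemma 4.3 gives

$$f(x^{j+1})-t\le f(z^j)-t\le\tfrac23\big(f(x^j)-t\big).$$

By induction, $f(x^k)-t\le\varrho_k(y)(f(x^0)-t)$. Integrating over $\{f\le t\}$ with respect to $\mu$ gives (1). □

**Corollary 4.1.** *Suppose that $C\neq\emptyset$ and $f(x^0)>0$.*

*(i) If $\eta>0$ and $\mu\{f\le-\eta\}>0$, Algorithm 1 stops after at most*

$$\Big\lceil 3(n+1)\log\frac{1+f(x^0)/\eta}{\mu\{f\le-\eta\}}\Big\rceil$$

*iterations. In particular, it stops if $\mu$ has full support and Slater's condition holds, that is, $f(\hat x)<0$ for some $\hat x$.*

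*(ii) Suppose that $\mu$ has a positive continuous density and the algorithm does not stop. Then there is a constant $K$, depending on the data, such that*

$$0<f(x^k)\le K e^{-k/(3(n+1)^2)}\qquad\text{for all }k.$$

*Every accumulation point is feasible, and $d(x^k,C)\to0$ if $C$ is bounded.*

*Proof.* For (i), take $t=-\eta$ in (1).

For (ii), fix $y\in C$. Since $f$ is Lipschitz near $y$, there is $a>0$ with $\mu\{f\le t\}\ge at^n$ for small $t>0$. For large $k$, take $t=e^{-k/(3(n+1)^2)}$ in (1). This gives $f(x^k)\le(1+f(x^0)/a)\,t$. Accumulation points are then feasible by continuity.

If $C$ is bounded, choose $r$ so that it lies in the open ball of radius $r$ about $y$. On the boundary sphere $f$ is bounded below by a positive constant. By convexity along minimal geodesics from $y$, the same bound holds outside the ball. So $\{x^k\}$ is bounded, and $d(x^k,C)\to0$. □

**Corollary 4.2.** *Suppose that $\operatorname{Ric}\ge-(n-1)\kappa^2$ with $\kappa\ge0$. Let $R>0$, let $\mu$ be the normalized volume on $B(x^0,2R)$, and let $G$ be the maximum of $f$ on that ball. Let $y\in B(x^0,R)$ and $0<\varepsilon\le1$. Every iterate with*

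$$k\ge3(n+1)\Big[(n+1)\log\frac6\varepsilon+3(n-1)\kappa R\Big]$$

*satisfies $f(x^k)\le f(y)+\varepsilon(G-f(y))$.*

*Proof.* Put $t=f(y)+\frac\varepsilon2(G-f(y))$. We may assume $t\le f(x^0)$. Each point of $B(y,\varepsilon R/2)$ has the form $\exp_y(\varepsilon v/2)$ with $\|v\|\le R$. Since $f(\exp_yv)\le G$, convexity gives $f\le t$ on this ball. By Proposition 2.1,

$$\mu\{f\le t\}\ge\frac{\operatorname{vol}B(y,\varepsilon R/2)}{\operatorname{vol}B(y,3R)}\ge(\varepsilon/6)^ne^{-3(n-1)\kappa R}.$$

Now (1) yields $f(x^k)-t\le\frac\varepsilon6(G-f(y))$. □

For example, let $\operatorname{Ric}\ge0$ and $f(x^0)>0$, and let $y\in B(x^0,R)$ satisfy $f(y)=-\eta<0$. Taking $\varepsilon=\eta/(G+\eta)$, we find a feasible point after $O(n^2\log(2+G/\eta))$ queries. The method uses neither $G$ nor $\eta$. This applies to every manifold considered in [1].

**Remark 4.1.** Step 2 involves a fixed point problem, and we claim no bound on its arithmetic cost. The queries may leave the support of $\mu$. Without Slater's condition we do not claim that the iterates converge to a single point.

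## 5 Optimality among deterministic methods

Given $M$, $x^0\in M$, $\rho>0$ and $V\ge2$, let $\mathcal F(M,x^0,\rho,V)$ be the class of instances satisfying the following quantitative Slater condition.

**H1.** *We have $f(x^0)>0$, and the set $\{f\le-f(x^0)/8\}$ fills at least a fraction $1/V$ of the volume of $B(x^0,\rho)$.*

**Theorem 5.1.** *(i) On every connected complete Riemannian $n$-manifold, Algorithm 1 with the normalized volume on $B(x^0,\rho)$ succeeds on $\mathcal F(M,x^0,\rho,V)$ within $1+\lceil3(n+1)\log(9V)\rceil$ queries.*

*(ii) There is an absolute constant $c_0$ with the following property. For all $n\ge2$ and $V\ge e^{c_0n}$ there are a complete manifold $M$ diffeomorphic to $\mathbb R^n$, a point $x^0$ and a radius $\rho$ such that no deterministic method succeeds on all of $\mathcal F(M,x^0,\rho,V)$ within $\frac14(n-1)\log V$ queries.*

Part (i) is Corollary 4.1(i) with $\eta=f(x^0)/8$. For part (ii) we build hard functions on $\mathbb H^n$. Hyperbolic balls have too much volume for our purpose, and the next lemma removes most of it.

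**Lemma 5.1.** *Let $\rho\ge1$, let $y_1,\dots,y_N\in B(x^0,\rho-1)\subset\mathbb H^n$, and let $\mathcal E$ be a finite family of convex functions on $\mathbb H^n$. Let $L$ bound their subgradients on $B(x^0,\rho+5)$. There are a complete metric $\tilde g$ and a smooth function $\phi$ such that:*

*(a) $f+\phi$ is $\tilde g$-convex for every $f\in\mathcal E$, and its subgradients have norm at most $5\rho L$ on the $\tilde g$-ball $\tilde B=\tilde B(x^0,\rho)$;*

*(b) $\tilde g=g$ and $\phi=0$ near $x^0$ and on each $B(y_i,1)$;*

*(c) each $B(y_i,1)$ lies in $\tilde B$ and fills at least a fraction $(10\rho^2Ne^{6n})^{-1}$ of its $\tilde g$-volume.*

*Proof.* Let $Q$ be the convex hull of $x^0,y_1,\dots,y_N$. We claim that each $z\in Q$ is within distance $1$ of a segment $[x^0,y_i]$. We may assume $z\ne x^0$. In the Klein model centered at $z$, the origin is a convex combination of these points, so some $y_i$ has non positive Euclidean inner product with $x^0$. The Euclidean midpoint of $x^0$ and $y_i$ then has norm at most $1/\sqrt2$. Its distance from $z$ is at most $\operatorname{artanh}(1/\sqrt2)<1$, which proves the claim.

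Average the functions $d(\cdot,aQ)$ over isometries $a$, using a smooth probability density supported near the identity. By (F1), this gives a smooth, convex, $1$-Lipschitz function $\psi$ with $|\psi-d(\cdot,Q)|\le1/2$. Choose a smooth convex function $\alpha$ with $\alpha=0$ on $(-\infty,2]$ and $\alpha'=4\rho$ on $[3,\infty)$. Put

$$u=\alpha\circ\psi,\qquad \tilde g=g+du\otimes du.$$

The function $u$ is convex and proper, $\|\operatorname{grad}u\|\le4\rho$, and $u=0$ within distance $3/2$ of $Q$. The set $\{u\le2\rho\}$ lies within distance $9/2$ of $Q$. The metric $\tilde g$ is complete because $\tilde g\ge g$.

Since $u$ is proper and $\mathcal E$ is finite, there is a smooth convex function $\theta$ with $\theta(0)=0$, with $\theta'=4\rho L$ on $[0,\rho]$, and with

$$\theta'(u(z))\ge4\rho\|s\|\qquad\text{for all } z\in\mathbb H^n,\ f\in\mathcal E,\ s\in\partial f(z).$$

Put $\phi=\theta\circ u$. Then (b) holds.

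Let $\gamma$ be a $\tilde g$-geodesic. In terms of the hyperbolic connection, its equation is

$$\nabla_{\gamma'}\gamma'=-(u\circ\gamma)''\operatorname{grad}u,\qquad (u\circ\gamma)''=\frac{\operatorname{Hess}u(\gamma',\gamma')}{1+\|\operatorname{grad}u\|^2}\ge0.$$

Fix $t$ and $s\in\partial f(\gamma(t))$. Apply (2) to

$$\exp^{-1}_{\gamma(t)}\gamma(t\pm\tau)=\pm\tau\gamma'+\tfrac12\tau^2\nabla_{\gamma'}\gamma'+o(\tau^2).$$

For $F=(f+\phi)\circ\gamma$ this gives

$$\liminf_{\tau\to0}\frac{F(t+\tau)+F(t-\tau)-2F(t)}{\tau^2}\ge(u\circ\gamma)''\big(\theta'(u)-\langle s,\operatorname{grad}u\rangle\big)\ge0.$$

By Schwarz's criterion, a continuous function with this property at every $t$ is convex. The $\tilde g$-norm of $du$ is at most $1$, so $\tilde B\subset\{u\le\rho\}$. On that set the subgradients of $f+\phi$ have norm at most $L+4\rho L$. This proves (a).

The segments $[x^0,y_i]$ lie in $Q$, so $B(y_i,1)\subset\tilde B$. By the claim, $\tilde B$ lies within hyperbolic distance $11/2$ of these segments. It is therefore covered by at most $2\rho N$ hyperbolic balls of radius $6$. Each has at most $6(\sinh6/\sinh1)^{n-1}\le e^{6n}$ times the volume of a unit ball. The volume element of $\tilde g$ is at most $5\rho$ times that of $g$. This proves (c). □

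The function $\phi$ is the same for all $f\in\mathcal E$. By Section 3, adding its value and differential converts an answer for $f$ into an answer for $f+\phi$, and subtracting them reverses this. Also $\phi\ge0$, so a point infeasible for $f$ remains infeasible. Lower bounds for $\mathcal E$ therefore carry over to the new manifold.

The proof below places the candidate solutions along a rapidly growing moment curve. The idea comes from the stretched point sets of Bukh, Matoušek and Nivasch [22].

*Proof of Theorem 5.1(ii).* Use the hyperboloid model, with points $(\sqrt{1+|\zeta|^2},\zeta)$ and $\zeta=(\zeta_0,\dots,\zeta_{n-1})$. Let $x^0$ be the point $\zeta=0$, and write $Z=\sqrt{1+|\zeta|^2}=\cosh d(x^0,\cdot)$. For an integer $N$ to be chosen, put

$$W=16n^2,\qquad R=2nN\log W,\qquad \rho=R+1.$$

We have $10\rho^2Ne^{6n}\le N^3e^{cn}$ for an absolute constant $c$. Let $N$ be the largest integer with $N^3e^{cn}\le V$. If $c_0$ is large enough, then $\log(N/n)\ge\frac14\log V$. Hence

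$$1\le q:=\big\lfloor\tfrac14(n-1)\log V\big\rfloor\le(n-1)\log(N/n). \tag{3}$$

*The candidates.* For $i=1,\dots,N$, let $y_i$ be the point at distance $R$ from $x^0$ in the direction $(1,W^i,\dots,W^{(n-1)i})$. The unit vector in this direction has all coordinates at least $W^{-nN}$. Seen from $x^0$, the ball $B(y_i,1)$ has angular radius

$$\arcsin(\sinh1/\sinh R)\le5e^{-R}\le W^{-nN}/3.$$

Consequently, on $B(y_i,1)$ all the $\zeta_j$ are positive and

$$\tfrac12W^i\le\zeta_j/\zeta_{j-1}\le2W^i,\qquad j=1,\dots,n-1. \tag{4}$$

*The cuts.* Take thresholds $\tau_1\le\dots\le\tau_{n-1}$ in $\{\frac12,\frac32,\dots,N+\frac12\}$, and set $\tau_0=-\infty$ and $\tau_n=+\infty$. Define the linear forms

$$Y_j=W^{-(\tau_1+\dots+\tau_j)}\zeta_j,\qquad p_*=-\sum_{l=0}^{n-1}Y_l,\qquad p_j=2nY_j+p_*\quad(0\le j<n).$$

We say that $p_j$ *excludes* the indices $i$ with $\tau_j<i<\tau_{j+1}$, and that $p_*$ excludes none.

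A form that does not exclude $i$ is negative on $B(y_i,1)$. This is clear for $p_*$. For $p_j$, (4) gives $Y_{j+1}\ge2nY_j$ if $i>\tau_{j+1}$, and $Y_{j-1}\ge2nY_j$ if $i<\tau_j$.

At each $\zeta\ne0$, one of these $n+1$ forms is positive. If $\sum Y_l<0$, it is $p_*$. Otherwise the largest $Y_j$ is positive and at least $\frac1n\sum Y_l$, so $p_j>0$.

There are finitely many choices of thresholds. By compactness there is $\delta\in(0,1)$ such that, for every choice and every associated form $p$,

$$|p(\zeta)|\le|\zeta|/\delta,\qquad \max\{p_*,p_0,\dots,p_{n-1}\}(\zeta)\ge\delta|\zeta|, \tag{5}$$

and $p\le-\delta Z$ on $B(y_i,1)$ whenever $p$ does not exclude $i$.

*The functions.* Let $p^1,\dots,p^q$ be forms of this kind, and let $i$ be an index excluded by none of them. Put

$$\varphi_k=3\delta^{-2(q-k)-1}p^k+3Z-1,\qquad f=\max\Big\{\varphi_1,\dots,\varphi_q,\ \frac{d(\cdot,y_i)}R-\frac12\Big\}.$$

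The last term exceeds $-1$, so replacing each $\varphi_k$ by $\max\{\varphi_k,-1\}$ does not change $f$. Thus $f$ is convex by (F1) and (F2). A query returns a subgradient of the first term attaining the maximum.

We have $f(x^0)=2$. On $B(y_i,1)$ we have $\varphi_k\le-1$, so $f\le1/R-1/2\le-1/4$ there. Apply Lemma 5.1 to the finite family of all these functions. On the resulting manifold, every $f+\phi$ satisfies H1.

*The adversary.* Fix a deterministic method and put $I_0=\{1,\dots,N\}$. When the $k$-th query $\zeta^k$ arrives, choose thresholds so that each form excludes at most $\lceil|I_{k-1}|/n\rceil$ elements of $I_{k-1}$. By (5), one of these forms, $p^k$, satisfies $p^k(\zeta^k)\ge\delta|\zeta^k|$. Remove the indices it excludes to obtain $I_k$. Answer with the value of $\max_{l\le k}\varphi_l$ and the gradient of its first active term.

We have $|I_k|+n-1\ge(1-1/n)(|I_{k-1}|+n-1)$. Since $(1-1/n)^{n-1}\ge e^{-1}$, (3) gives $|I_q|+n-1\ge n$. So we can choose $i\in I_q$ and form the corresponding $f$.

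At $\zeta^k$, (5) gives $\varphi_l\le\varphi_k$ for $l>k$. At the same point,

$$\frac{d(\cdot,y_i)}R-\frac12\le\frac12+Z<3Z-1\le\varphi_k.$$

Hence all the answers agree with this instance, and $f\ge2$ at each of the $q$ queries. □

## 6 A lower bound for randomized methods

The adversary of Section 5 adapts to the method, and it uses a large radius and very steep functions. At the cost of a factor $\log n$, none of these features is needed.

**Theorem 6.1.** *There is an absolute constant $c_1$ with the following property. For all integers $h\ge n\ge12$ there are a complete manifold $M$ diffeomorphic to $\mathbb R^n$, a point $x^0$, numbers $\rho$ and $V$ with*

$$\rho\le c_1h\log h,\qquad \log V\le c_1h\log n,$$

*and $n^h$ instances in $\mathcal F(M,x^0,\rho,V)$ such that:*

*(i) each instance has subgradients of norm at most $c_1h^5$ on $B(x^0,\rho)$, and its feasible set contains a unit ball inside $B(x^0,\rho)$;*

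*(ii) every randomized method making at most $nh/12$ queries succeeds with probability at most $2^{-h}$ on a uniformly chosen instance.*

For $h=n$ this gives $n^2/12$ queries with $\rho=O(n\log n)$. In $\mathbb R^n$, a feasible set containing a unit ball within this radius is found in $O(n\log n)$ queries.

We work in the upper half-space, with points $z=(\xi,t)$ and boundary $\mathbb R^{n-1}$. Let $e_1,\dots,e_n\in\mathbb R^{n-1}$ be unit vectors with $\langle e_i,e_j\rangle=-1/(n-1)$ for $i\neq j$. For a large absolute constant $c_2$, put

$$T=c_2h^2,\quad S=2nT^2,\quad\lambda=\frac1{10nS},\quad R=h\log\frac1\lambda,\quad A=72nTR.$$

Since $1/\lambda\le T^4$, we have

$$R\le4h\log T\le4T/\sqrt{c_2}. \tag{6}$$

For a word $\nu=(i_1,\dots,i_\ell)$ in the letters $1,\dots,n$, define

$$c_\nu=\sum_{a=1}^{\ell}\lambda^{a-1}e_{i_a},\qquad z_\nu=(\xi_\nu,t_\nu)=\lambda^{-\ell}(z-c_\nu),\qquad b_\nu(z)=\log\frac{|z-c_\nu|^2}t.$$

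The map $z\mapsto z_\nu$ is an isometry. The instances will be indexed by the words $\omega$ of length $h$, and $\omega|\ell$ denotes the prefix of length $\ell$.

For $\nu$ of length $\ell<h$, let $j_\nu(z)$ be the smallest $j$ maximizing $\langle\xi_\nu,e_j\rangle$. Consider the half-balls

$$D_{\nu,j}=\{z:\ 2T^2+2S\langle\xi_\nu,e_j\rangle-|z_\nu|^2>0\}.$$

In the coordinates $z_\nu$, this half-ball has center $Se_j$ and radius $\sqrt{S^2+2T^2}\le2S$. Let $d_{\nu,j}$ be the distance to its complement, and put

$$P_{\nu,j}=A\big(e^{d_{\nu,j}/R}-1\big)-1.$$

This function is convex. It is smooth in $D_{\nu,j}$ and equals $-1$ outside it. We call $\ell$ its *level*.

The sets $U_{\nu,i}=\{z:|z_\nu-e_i|\le1/(2n)\}$ have two properties.

**(U1)** If $z\in U_{\nu,i}$, then $j_\nu(z)=i$, and $z\notin D_{\nu,j}$ for $j\ne i$. Indeed $\langle\xi_\nu,e_i\rangle>0$, while $\langle\xi_\nu,e_j\rangle\le-1/(2n)$ and $S/n=2T^2$.

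**(U2)** If a word $\nu'$ begins with $\nu$ followed by $i$, then $U_{\nu,i}$ contains every point within Euclidean distance $3S\lambda^{\ell+1}$ of $c_{\nu'}$. This holds because $(3S+2)\lambda\le1/(2n)$. In particular, $U_{\nu,i}$ contains every $D_{\nu',j}$.

We next construct a convex function that decreases towards $c_\omega$ but, away from $c_\omega$, depends only on a prefix of $\omega$. Using strong convexity to absorb small cut-off terms follows Criscitiello and Boumal [23]. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put

$$\beta_\omega=b_{\omega|0}+\sum_{\ell=0}^{h-1}\chi\big(|z_{\omega|\ell}|/T\big)\big(b_{\omega|\ell+1}-b_{\omega|\ell}\big),\qquad G_\omega=e^{\beta_\omega/R}-e^{-1}.$$

Note the inclusion

$$\{|z_{\omega|\ell+1}|\le T\}\subset\{|z_{\omega|\ell}|<T/2\}. \tag{7}$$

**Lemma 6.1.** *If $c_2$ is large enough, $G_\omega$ is convex and $\|\operatorname{grad}\beta_\omega\|\le2$. Moreover, let $\nu=\omega|\ell$ with $\ell<h$.*

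*(a) If $|z_\nu|\ge T$, then $G_\omega(z)>0$, and the value and gradient of $G_\omega$ at $z$ depend only on $z$ and $\nu$.*

*(b) If $|z_\nu|<T$ and $j=j_\nu(z)$, then $P_{\nu,j}(z)>\max\{G_\omega(z),0\}$.*

*Proof.* By (7), the shells $\{T/2\le|z_{\omega|a}|\le T\}$ are disjoint and the sum defining $\beta_\omega$ telescopes. Off the shells, $\beta_\omega$ is locally a Busemann function. On the shell of index $a$ we have $\beta_\omega=b+E$, where $b=b_{\omega|a}$ and, with $\hat z=z_{\omega|a}=(\hat\xi,\hat t)$,

$$E=\chi(|\hat z|/T)\big(\log|\hat z-e_{\omega_{a+1}}|^2-\log|\hat z|^2\big).$$

By the mean value theorem, the Euclidean derivatives in $\hat z$ satisfy $|D^rE|=O(T^{-1-r})$ for $r\le2$, in operator norm and with absolute constants. Since $\hat t\le T$, for an absolute constant $c$ we get

$$\|\operatorname{grad}E\|=\hat t\,|DE|\le c/T,\qquad\|\operatorname{Hess}E\|\le\hat t^2|D^2E|+3\hat t\,|DE|\le c/T.$$

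By (F3),

$$Re^{-\beta_\omega/R}\operatorname{Hess}G_\omega=\operatorname{Hess}\beta_\omega+\frac1R\,d\beta_\omega\otimes d\beta_\omega\ge\Big(\frac1R-\frac{3c}T\Big)g.$$

For large $c_2$, (6) makes the right side non negative, and $\|\operatorname{grad}\beta_\omega\|\le2$.

For (a), the terms of index at least $\ell$ in the sum vanish at $z$, together with their gradients. The other terms depend only on $\nu$. Let $a\le\ell$ be the least index with $|z_{\omega|a}|\ge T/2$. Then $\beta_\omega(z)$ is a convex combination of $b_{\omega|a}(z)$ and $b_{\omega|a+1}(z)$. By (F3), both are at least $\log((T/2-1)\lambda^a)>-R$. Hence $G_\omega(z)>0$.

For (b), write $r=d_{\nu,j}(z)$. The vectors $e_i$ sum to zero, so $\langle\xi_\nu,e_j\rangle\ge0$. By (F3),

$$\sinh r\ge\frac{T^2}{4St_\nu}=\frac1{8nt_\nu}.$$

Thus $r\ge1/(9nT)$ and $e^r\ge1/(4nt_\nu)$. The first bound gives

$$P_{\nu,j}(z)=Ae^{r/R}(1-e^{-r/R})-1\ge4e^{r/R}-1\ge3e^{r/R}.$$

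By (7), $\beta_\omega(z)$ is a convex combination of values $b_{\omega|a}(z)$ with $a\ge\ell$. Therefore

$$e^{\beta_\omega(z)}\le\frac{(T+2)^2}{t_\nu}\le16nT^2e^r\le e^{R+r}.$$

So $G_\omega(z)<e\cdot e^{r/R}<P_{\nu,j}(z)$. □

Define the convex function

$$f_\omega=\max\big\{G_\omega,\ P_{\omega|\ell,\,j}\ :\ 0\le\ell<h,\ j\ne\omega_{\ell+1}\big\}.$$

Order the terms $P$ by level and then by $j$, and put $G_\omega$ last. A query returns the gradient of the first active term. This gradient exists, because $G_\omega>-1$ and so an active term is smooth at the query point.

To each $z$ associate a word $\iota(z)$ of length $h$ by the rule $\iota(z)_{\ell+1}=j_{\iota(z)|\ell}(z)$.

**Lemma 6.2.** *Let $\ell$ be the length of the longest common prefix of $\iota(z)$ and $\omega$. The answer for $f_\omega$ at $z$ is determined by $z$ and $\ell$. If $\ell<h$, then $f_\omega(z)>0$.*

*Proof.* If $\ell=h$, then $\omega=\iota(z)$ and there is nothing to prove. Otherwise put $\nu=\iota(z)|\ell=\omega|\ell$ and $j=j_\nu(z)$, so that $j\ne\omega_{\ell+1}$.

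By (U1) and (U2), the terms of level greater than $\ell$ equal $-1$ at $z$ and are inactive. The terms of level less than $\ell$ depend only on $\nu$. At level $\ell$, the term $P_{\nu,j}$ is present and is largest at $z$. If any term of that level is active, $P_{\nu,j}$ is the first such term.

By Lemma 6.1, either $G_\omega$ is inactive at $z$, or its value and gradient there are determined by $\nu$. So the answer is determined by $z$ and $\ell$. In both cases of that lemma, some term is positive. □

*Proof of Theorem 6.1.* Put $x^0=(0,2T)$, $y_\omega=(c_\omega,e^{-2R-1})$ and $\rho=3R$. Since $\log(2T)\le R/12$, moving horizontally and then vertically gives

$$d(x^0,y_\omega)\le2+\log(2T)+2R\le\rho-1.$$

The point $x^0$ lies in none of the half-balls, so $f_\omega(x^0)=(2T)^{1/R}-e^{-1}\in(0,1)$.

On $B(y_\omega,1)$ we have $b_\omega\le-2R$, and hence $|z-c_\omega|\le\lambda^h$. By (U1) and (U2), on this ball all the terms $P$ of $f_\omega$ equal $-1$, and $\beta_\omega=b_\omega$. Thus $f_\omega\le e^{-2}-e^{-1}<-1/8$ there.

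On $B(x^0,\rho+5)$ we have $d_{\nu,j}\le4R$ and $\beta_\omega\le9R$. So the subgradients there have norm $O(A/R)=O(h^3)$.

Apply Lemma 5.1 with $N=n^h$, and set $V=10\rho^2n^he^{6n}$. Since $R=O(h\log h)$ and $n\le h$, we obtain H1, assertion (i) and the bounds on $\rho$ and $V$. It remains to prove (ii) for the functions $f_\omega$.

Fix a deterministic method making $q\le nh/12$ queries $z^1,\dots,z^q$. Let $\ell_k$ be the length of the longest common prefix of $\iota(z^k)$ and $\omega$. Put $m_0=0$ and $m_k=\max\{\ell_1,\dots,\ell_k\}$.

We show by induction that $m_1,\dots,m_k$ determine the first $k$ queries, their answers and the prefix $\omega|m_k$. The earlier answers determine $z^k$. If $m_k>m_{k-1}$, then $\ell_k=m_k$ and $\omega|m_k=\iota(z^k)|m_k$. Otherwise $\ell_k$ is the length of the longest common prefix of $\iota(z^k)$ and the known word $\omega|m_{k-1}$. In both cases Lemma 6.2 determines the answer.

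Success requires $m_q=h$, and then the non decreasing sequence $(m_k)$ determines $\omega$. The number of words on which the method succeeds is therefore at most

$$\binom{q+h}h\le\Big(\frac{e(q+h)}h\Big)^h\le\Big(\frac{en}6\Big)^h<2^{-h}n^h.$$

For a randomized method, condition on its random choices and average. □

**Remark 6.1.** The manifolds of Sections 5 and 6 contain regions of negative curvature. They show that the factor $n$ cannot be removed when only the volume ratio is known. They do not settle the case $\operatorname{Ric}\ge0$. There the worst-case number of queries lies between the Euclidean order $n\log(1/\varepsilon)$ [24] and the order $n^2\log(1/\varepsilon)$ of Corollary 4.2.
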